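# Tuning Layer Scales to Criticality: Existence and Worst-Case PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic initialization looks for one scale per layer such that gradients neither explode nor vanish. We ask whether such scales exist and whether they can be found efficiently. Under a non-degeneracy condition they exist: the Jacobians from all layers to the output can simultaneously be given norm exactly one. Finding them is hard in the worst case. For bias-free, infinitely wide graph convolutional networks on trees, with tanh, erf, GELU or SiLU, it is PPAD-hard to bring these norms within a factor $\exp(L^{1-\varepsilon})$ of one, where $L$ is the depth. A factor $\exp(O(L))$ is trivial on the same instances. For erf the problem is PPAD-complete, whereas for ReLU one backward pass solves it. Finally, we give a tractable class: infinitely wide tanh and erf networks with bounded degrees and weight ratios, in which any two sites $k$ layers apart are connected. There a single forward sweep achieves a factor $\exp(O(k))$ at any depth.

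## 1 Introduction

A deep network is hard to train if its gradients grow or decay exponentially across layers. One approach computes the right weight variances analytically. This has been done at infinite width for multi-layer perceptrons (MLPs) and convolutional networks [2–6]. For MLPs there are also finite-width analyses [5, 7–9].

A second approach leaves the choice to an algorithm. LSUV normalizes activations layer by layer [10], and Krähenbühl et al. iteratively balance gradients [11]. MetaInit and GradInit optimize layer scales by gradient descent [12, 13]. The closest work to ours is AutoInit, by He, Doshi and Gromov [1]. It tunes one scalar per parameter tensor until the Jacobian norms between adjacent blocks equal one, and it is intended for arbitrary feed-forward architectures. It rests on two premises. The existence of a critical initialization is assumed. The multiplicativity of Jacobian norms across blocks is derived for infinitely wide MLPs and then used in general.

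Whether any efficient method can initialize every architecture has, to our knowledge, remained open. We prove that, for non-degenerate networks, perfect scales exist. We then show that even crude approximations to them are, in the worst case, as hard to find as a Nash equilibrium [16, 17]. This obstruction applies to every algorithm that tunes one scale per layer.

### 1.1 Local and Global Criticality

Layer $l$ has $n_l$ *sites*, such as pixels or graph nodes, and each site has $N$ channels. The preactivations $h^l\in\mathbb R^{n_l\times N}$ obey

$$h^l=\sqrt{\alpha_l}\,\sum_j A_{l,j}\,\phi(h^{l-1})\,W_{l,j},\qquad 1\le l\le L. \tag{1}$$

The $W_{l,j}$ have independent $\mathcal N(0,1/N)$ entries and together form the weight tensor of layer $l$. The columns of $h^0$ are independent $\mathcal N(0,\alpha_0K^{\rm in})$ vectors. The *scales* $\alpha_0,\dots,\alpha_L>0$ are to be tuned.

The fixed nonnegative matrices $A_{l,j}$ are the architecture. One site per layer gives an MLP. Shift matrices give a convolutional network. One matrix per layer gives a graph convolutional network. Put $s_{vu}=\sum_j(A_{l,j})_{vu}^2$, and draw an edge $u\to v$ when $s_{vu}>0$. We assume that every site outside layer 0 has an incoming edge.

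For $h\sim\mathcal N(0,K)$ let $F(K)=\mathbb E[\phi(h)\phi(h)^T]$ and $\dot F(K)=\mathbb E[\phi'(h)\phi'(h)^T]$. The standard infinite-width recursions [6, 14, 15] start from $K^0=\alpha_0K^{\rm in}$ and read

$$K^l=\alpha_l\sum_jA_{l,j}F(K^{l-1})A_{l,j}^T,\qquad \mathcal T_l(V)=\alpha_l\sum_jA_{l,j}\big(\dot F(K^{l-1})\odot V\big)A_{l,j}^T. \tag{2}$$

**Definition 1.1 (Average partial Jacobian norm [1, 2]).** $\mathcal J^{l,l'}$ is the mean of $\|\partial h^{l'}/\partial h^l\|_F^2/\dim h^{l'}$. At infinite width we take as its definition

$$\mathcal J^{l,l'}=n_{l'}^{-1}\operatorname{tr}\,\mathcal T_{l'}\cdots\mathcal T_{l+1}(I).$$

For a network with fixed weights, no mean is taken.

**Definition 1.2 (Criticality).** The scales are *locally critical* if $\mathcal J^{l-1,l}=1$ for all $l$. They are *$C$-critical* if $\alpha_0$ and all $\mathcal J^{l,L}$, $0\le l<L$, lie in $[1/C,C]$.

The size of the gradient at layer $l$ is measured by $\mathcal J^{l,L}$, so $C$-criticality is the goal. AutoInit enforces local criticality as a means to it. If the norms factorize and $\alpha_0=1$, local criticality and 1-criticality coincide.

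**Remark 1.1.** Some constraint on $\alpha_0$ is needed. Otherwise one could take $\alpha_0\to0$, which turns a network with a smooth activation and $\phi(0)=0$ into a linear one.

### 1.2 Existence and Hardness

Local criticality is a triangular system, because $\mathcal J^{l-1,l}$ is $\alpha_l$ times a function of earlier scales. In contrast, $\mathcal J^{l,L}$ depends on both earlier and later scales. The coupled system is nevertheless solvable.

**Theorem 1 (Existence).** 1-critical scales exist in each of the following cases.

**(a)** The network is (1) at infinite width, and $\phi$ is $C^1$ with bounded derivative and $\phi'(0)\ne0$. In addition, either $\phi$ is nondecreasing or every $B_l=\sum_jA_{l,j}A_{l,j}^T$ is nonsingular.

**(b)** The network is $h^l=\sqrt{\alpha_l}f_l(h^{l-1})$, with finite width, fixed weights and a fixed input, and each $f_l$ is $C^1$ with everywhere surjective derivative.

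The matrices $B_l$ are nonsingular for convolutions. Case (b) includes tanh MLPs with invertible weight matrices, at any width and depth and on any batch.

Call (1) a *tree network* if it has one matrix $A_l$ per layer, $n_L=1$, and every other site has exactly one outgoing edge. This is a graph convolutional network on a fixed weighted directed tree, with features at the leaves and readout at the root. Its only parameters are the $W_l$, so one scale per layer is the whole search space of AutoInit.

**Theorem 2 (Hardness).** Fix $\varepsilon\in(0,1)$. Finding $\exp(L^{1-\varepsilon})$-critical scales is PPAD-hard for each of the following classes.

**(a)** Infinitely wide tree networks with tanh or erf, in-degree at most two, nonzero entries of $A_l$ in $\{\frac12,1,2\}$, and input variances in $\{0,1\}$.

**(b)** Finite bias-free tanh MLPs with given weights in $\{0,\frac12,1,2\}$ and a given input with entries in $\{0,1\}$.

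**(c)** Infinitely wide tree networks with GELU or SiLU, with $A_l$ and $K^{\rm in}$ rational and written in binary.

For erf, finding $C$-critical scales of any infinitely wide network (1), given rational data and rational $C>1$, lies in PPAD. It is therefore PPAD-complete.

The exponent is nearly optimal. In (a) and (b), the untuned choice $\alpha\equiv1$ is $\exp(O(L))$-critical. In (c), so are the scales computed as though $\phi$ were linear.

A different loss function cannot remove the obstruction. Finding an approximate Karush–Kuhn–Tucker (KKT) point of a loss on a box lies in the class PLS, when the loss and its gradient are Lipschitz and given by efficiently evaluable circuits [19, Theorem 5.1]. Theorem 2 thus gives the following.

**Corollary 1.1.** Suppose that, for one of the classes in Theorem 2, such a loss and an accuracy $\delta>0$ can be constructed in polynomial time, so that every $\delta$-KKT point efficiently yields $\exp(L^{1-\varepsilon})$-critical scales. Then $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

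Section 2 explains the source of the hardness. Section 3 treats tractable architectures. The remaining proofs are in the appendices.

## 2 Tuning Tree Networks

A constant factor in $\phi$ can be absorbed into the scales, so we normalize smooth activations to $\phi'(0)=1$. For a scalar variance $K$, let

$$\rho(K)=F(K)/K,\qquad\chi(K)=\dot F(K),\qquad\rho(0)=\chi(0)=1.$$

For a site $u$ in layer $l$, write $K_u=K^l_{uu}$, $\rho_u=\rho(K_u)$ and $\chi_u=\chi(K_u)$. Consider the path from $u$ to the root. Let $\pi_u$ be the product of $s$ over its edges. Let $\tau_u$ be the product of $\chi$ over its sites, including $u$ and excluding the root. Any positive numbers $\pi_u$ with $\pi_{\rm root}=1$ can be realized, by taking $A_{vu}=\sqrt{\pi_u/\pi_v}$. Define

$$\beta_l=\alpha_0\cdots\alpha_l,\qquad g_l=\sum_{u\text{ in layer }l}\pi_u\tau_u,\qquad e_u=\frac{\pi_uK_u}{\beta_l}.$$

We call $e_u$ the *energy* of $u$, and say that $u$ *delivers* the energy $\rho_ue_u$.

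**Lemma 2.1.** In a tree network, $\mathcal J^{l,L}=\beta_Lg_l/\beta_l$. Hence $C$-critical scales satisfy

$$C^{-3}\,g_l/g_0\le\beta_l\le C^3\,g_l/g_0,\qquad 0\le l<L. \tag{3}$$

For every edge $u\to v$,

$$\big|\sqrt{e_v}-\sqrt{\rho_ue_u}\big|\le\sum_{u'\to v,\ u'\ne u}\sqrt{\rho_{u'}e_{u'}}. \tag{4}$$

The same holds for tanh with $N=1$, $W_l=1$ and a fixed input scaled by $\sqrt{\alpha_0}$. In that case $K_u=h_u^2$, $\rho(K)=\tanh^2(\sqrt K)/K$ and $\chi(K)=\operatorname{sech}^4\sqrt K$.

*Proof.* Let $G^L=1$ and $G^{l-1}=\mathcal T_l^*(G^l)$, so that $\mathcal J^{l,L}=\operatorname{tr}G^l$. Since $u$ has a single outgoing edge $u\to v$, we have $G^{l-1}_{uu}=\alpha_l\chi_us_{vu}G^l_{vv}$. This gives the formula for $\mathcal J^{l,L}$. Dividing it by its $l=0$ case gives (3). Finally, $\sqrt{K_v}$ is the $L^2$ norm of $\sqrt{\alpha_l}\sum_uA_{vu}\phi(h_u)$, so (4) is the triangle inequality. ∎

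By (3), the scale at a layer is dictated by the gradient arriving from later layers. That gradient depends on later variances, which depend on earlier scales. Tuning therefore creates feedback in a feed-forward network. We use this feedback to simulate circuits with cycles.

**Pure-Circuit** (Deligkas, Fearnley, Hollender and Melissourgos [18]). An instance consists of $n$ nodes and a set of gates, and each node is the output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$, subject to two rules.

- NOR$(a,b;d)$: if $a=b=0$ then $d=1$, and if $a=1$ or $b=1$ then $d=0$.
- PURIFY$(a;b,d)$: at least one of $b,d$ is in $\{0,1\}$, and if $a\in\{0,1\}$ then $b=d=a$.

Finding a solution is PPAD-complete [18, Theorem 2.1].

### 2.1 Saturating activations

For tanh and erf there are $c\ge1$ and $\gamma\in(0,1]$ such that, for all $K>0$,

$$\frac1{1+cK}\le\rho(K)\le\min\Big(1,\frac cK\Big),\qquad1-cK\le\chi(K)\le\rho(K)^\gamma. \tag{S}$$

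Indeed, $\rho$ and $\chi$ are continuous with values in $(0,1)$. Both equal $1-2K+O(K^2)$ near zero. At infinity, $\rho\asymp K^{-1}$ and $\chi\asymp K^{-1/2}$. So $\log\chi/\log\rho$ has a positive infimum, and the other bounds follow in the same way. For the $N=1$ functions in Lemma 2.1, (S) holds with $c=2$ and $\gamma=1$, because $\tanh x\le x\le\sinh x$ for $x\ge0$.

In the reduction, each circuit node owns a range of layers and a path, called its *wire*. If the wire transmits its gradient, then $g_l$, and hence $\beta_l$, is large in that range. Side branches called *feeders* can saturate a wire and block its gradient. Depending on the timing, blocking is triggered by either a small or a large scale elsewhere. These two options give all the gates (Appendix B).

### 2.2 GELU and SiLU

After normalization, $\phi(x)=x+\psi(x)$ with $\psi$ smooth, even and $O(x^2)$ at zero. Both $\psi(x)-|x|$ and $\psi'(x)-\operatorname{sgn}x$ decay exponentially. Here $\rho=1+\mathbb E[\psi^2]/K$ and $\chi=1+\mathbb E[\psi'^2]$. So there is an integer $c\ge2$ such that, for $f\in\{\rho,\chi\}$,

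$$1\le f\le c,\qquad\log f(K)\le cK,\qquad\Big|\log\frac{f(K)}2\Big|\le\frac c{\sqrt K},\qquad\Big|\frac{d\log\chi}{d\log K}\Big|\le c. \tag{G}$$

The last bound follows from $K\chi'(K)=\frac12\mathbb E[(z^2-1)\phi'(\sqrt Kz)^2]$, where $z\sim\mathcal N(0,1)$.

A large variance now amplifies the gradient, so blocking is unavailable. We obtain negation from the denominator $g_0$ in (3): a wire that omits one factor of $g_0$ is effectively divided by that factor (Appendix C). This resembles Berkowitz's simulation of negation by monotone circuits on a slice [22].

## 3 Convolutions, Mixing and General Strategy

**Failure of factorization.** Local criticality can fail to control gradients even in an ordinary architecture.

**Proposition 3.1.** Consider an infinitely wide ReLU network with $3\times3$ zero-padded convolutions on $Q\times Q$ feature maps, with $Q\ge3$ and positive input variances. Locally critical scales give

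$$\mathcal J^{l,L}\asymp_Q\Lambda_Q^{L-l},\qquad\Lambda_Q=\Big(\frac{1+2\cos\frac\pi{Q+1}}{3-2/Q}\Big)^2>1.$$

*Proof.* Let $S_1$ be the $Q\times Q$ tridiagonal matrix of ones, and let $S=S_1\otimes S_1$. By (2),

$$\mathcal J^{l,l'}=Q^{-2}\,\mathbf 1^TS^{l'-l}\mathbf 1\prod_{l<i\le l'}(\alpha_i/2).$$

Local criticality forces $\alpha_i/2=(3-2/Q)^{-2}$. The top eigenvalue of $S$ is $(1+2\cos\frac\pi{Q+1})^2$, and its eigenvector is positive. This eigenvalue exceeds the Rayleigh quotient $(3-2/Q)^2$ of $\mathbf 1$, since $\mathbf 1$ is not an eigenvector. ∎

For example, $\Lambda_4\approx1.097$.

**A forward sweep.** This failure has a cheap remedy. We apply the sequential scheme of LSUV [10] to the Jacobian from the input.

> **Algorithm 1 (Forward sweep).**
> Set $\alpha_0=1$ and $V^0=I$.
> For $l=1,\dots,L$: choose $\alpha_l$ so that $V^l=\mathcal T_l(V^{l-1})$ has trace $n_l$, and compute $K^l$.
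> Return $\alpha$.

**Definition 3.1 (Mixing).** A network (1) is *$(R,k)$-mixing* if:

- all nonzero $s_{vu}$ lie in $[1/R,R]$, and input variances are at most $R$;
- in-degrees outside layer 0 and out-degrees outside layer $L$ lie in $[1,R]$;
- for $l\le L-k$, every site of layer $l$ has a path to every site of layer $l+k$.

**Theorem 3 (Mixing networks).** Consider an infinitely wide $(R,k)$-mixing network with tanh or erf, or with ReLU and positive input variances. Algorithm 1 gives

$$e^{-\kappa k}\le\mathcal J^{l,l'}\le e^{\kappa k}\qquad\text{for all }0\le l<l'\le L,$$

where $\kappa$ depends only on $R$ and $\phi$. The same holds for GELU and SiLU if each row of each $A_{l,j}$ has at most one nonzero entry, as in a convolution.

The trees in Theorem 2(a) are $(4,L)$-mixing. So for tanh and erf, a factor $\exp(O(k))$ is easy to achieve and a factor $\exp(k^{1-\varepsilon})$ is PPAD-hard.

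**General strategy.** For infinitely wide networks of the form (1), the results suggest the following.

- With ReLU and positive input variances, $\dot F(K^l)$ does not depend on the scales. Setting $\mathcal J^{l,L}=1$ for $l=L-1,\dots,0$ in turn gives an exact solution.
- With one site per layer, the norms factorize and local tuning is exact.
- If sites mix within a few layers, use Algorithm 1.
- If many branches share their scales over many layers without mixing, no efficient general guarantee should be expected. The values $\mathcal J^{l,L}$ should then be checked directly.

## 4 Conclusions

Non-degenerate networks can always be tuned to have unit Jacobian norm from every layer to the output. Among the three standard families of activations [5], represented by ReLU, tanh and GELU, only ReLU allows this tuning to be found efficiently for all architectures (1), unless PPAD problems are solvable in polynomial time. For tanh and erf, the worst-case accuracy that can be reached efficiently is governed by the mixing length.

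The hardness results concern constructed worst-case instances with one scale per layer and no biases. They do not show that a particular practical network is hard to tune. We leave open hardness for random weights at finite width, and for networks with residual connections or normalization layers.

## Appendix A: Theoretical Details

### A.1 Proof of Theorem 1

Set $\alpha_0=1$ and $r_l(\alpha)=\mathcal J^{l-1,L}/(\alpha_l\mathcal J^{l,L})$, where $\mathcal J^{L,L}=1$. We claim that $r_l$ lies between two positive continuous functions of $\alpha_1,\dots,\alpha_{l-1}$ alone. By downward induction, the bounds below also show that every $\mathcal J^{l,L}$ is positive, so $r_l$ is well defined and continuous.

In case (b), the chain rule places $r_l$ between the extreme eigenvalues of $Df_lDf_l^T$ at $h^{l-1}$. These are positive and depend only on earlier scales.

In case (a), let $G^L=I/n_L$ and $G^{l-1}=\mathcal T_l^*(G^l)$. These matrices are positive semidefinite, and $\mathcal J^{l,L}=\operatorname{tr}G^l$. Let $\chi_-$ and $\chi_+$ be the extreme values of $\chi$ on layer $l-1$. They are positive and continuous in the earlier scales. By (2),

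$$\chi_-\frac{\operatorname{tr}(G^lB_l)}{\operatorname{tr}G^l}\le r_l\le\chi_+\frac{\operatorname{tr}(G^lB_l)}{\operatorname{tr}G^l}. \tag{5}$$

The quotient lies between the extreme eigenvalues of $B_l$. If $\phi$ is nondecreasing, $G^l$ is entrywise nonnegative, so the quotient is also at least $\min_v(B_l)_{vv}>0$. This proves the claim.

Now choose compact intervals $I_1,\dots,I_L\subset(0,\infty)$ in order, such that $1/r_l\in I_l$ whenever $\alpha_i\in I_i$ for all $i<l$. The map $\alpha\mapsto(1/r_l(\alpha))_l$ sends $\prod_lI_l$ continuously into itself. By Brouwer's theorem it has a fixed point. There $\mathcal J^{l-1,L}=\mathcal J^{l,L}$ for all $l$, so all these norms equal one. ∎

The entrywise argument also applies to finite tanh networks with nonnegative weights and no zero row. In particular, the instances built for Theorem 2(b) have exact solutions.

### A.2 Membership in PPAD for erf

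We use the following standard fact [16, 20]. Suppose a self-map $\Psi$ of a cube has Lipschitz constant $2^{\rm poly}$ and can be evaluated to $b$ bits in time polynomial in $b$ and the input size. Then finding $x$ with $\|\Psi(x)-x\|_\infty\le\delta$, for $\delta$ given in binary, is in PPAD.

For $\phi=\frac{\sqrt\pi}2\operatorname{erf}$, put $\Delta_{uv}=(1+2K_{uu})(1+2K_{vv})$. Gaussian integration gives [21]

$$F(K)_{uv}=\tfrac12\arcsin\frac{2K_{uv}}{\sqrt{\Delta_{uv}}},\qquad\dot F(K)_{uv}=(\Delta_{uv}-4K_{uv}^2)^{-1/2}.$$

Since $\phi$ is bounded and $\chi(K)=(1+4K)^{-1/2}$, (5) gives $1/b_0\le1/r_l\le b_0\sqrt{1+\alpha_{l-1}}$ for some $b_0\ge1$ of polynomial bit length. So we may take every $I_l$ to be $[1/\Lambda,\Lambda]$, for any $\Lambda\ge2b_0^2$ of size $2^{\rm poly}$.

Let $x=\log\alpha$ and $\Psi_l(x)=-\log r_l$. On the resulting cube, all quantities in (2) are at most $2^{\rm poly}$. All denominators are at least $2^{-\rm poly}$, and the arguments of arcsin stay $2^{-\rm poly}$ away from $\pm1$. Hence $\Psi$ satisfies the hypotheses above.

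Finally, $\log\mathcal J^{l,L}=\sum_{i>l}(x_i-\Psi_i(x))$. Taking $\delta=(1-1/C)/(2L)$ and rounding $e^x$ to polynomially many bits gives $C$-critical scales. ∎

### A.3 Proof of Theorem 3

If $\phi$ is nondecreasing, $\mathcal T_l$ preserves entrywise nonnegativity. In the convolutional case, the diagonal of $\mathcal T_l(V)$ is a nonnegative linear function of the diagonal of $V$. In both cases, using Cauchy–Schwarz for the upper bound,

$$\alpha_l\sum_us_{vu}\chi_uV^{l-1}_{uu}\le V^l_{vv}\le R\,\alpha_l\sum_us_{vu}\chi_uV^{l-1}_{uu}. \tag{6}$$

Sum over $v$, and use $\operatorname{tr}V^l=n_l$ and $1/R\le n_l/n_{l-1}\le R$. This gives $1/(R^4\chi_+)\le\alpha_l\le R^2/\chi_-$.

For ReLU, GELU and SiLU, $\chi$ lies between positive constants. For tanh and erf, $K^l_{vv}\le R^3\alpha_l$ and $1\ge\chi(K)\ge c'(1+K)^{-1/2}$. Hence $\alpha_{l+1}\le R^2\sqrt{1+R^3\alpha_l}/c'$, so scales and variances are bounded independently of depth.

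Consequently there are $\eta\le1$ and $\Lambda\ge R$, depending only on $R$ and $\phi$, with

$$\alpha_ls_{vu}\chi_u\ge\eta\ \text{ on every edge},\qquad\mathcal T_l(I)\preceq\alpha_l\chi_+B_l\preceq\Lambda I.$$

Here we used $B_l\preceq R^3I$.

For $l\ge k$, some site of layer $l-k$ has $V^{l-k}_{uu}\ge1$, and it has a path to every site of layer $l$. So (6) gives $V^l_{vv}\ge\eta^k$ for all $v$. Also $V^l\preceq n_lI\preceq R^kI$. For $l<k$, iterating from $V^0=I$ gives $V^l_{vv}\ge\eta^k$ and $V^l\preceq\Lambda^kI$.

Apply $\mathcal T_{l'}\cdots\mathcal T_{l+1}$ to $V^l$. Use the positivity noted at the start for the lower bound, and the semidefinite order for the upper bound. We obtain

$$\eta^k\mathcal J^{l,l'}\le\mathcal J^{0,l'}=1\le\Lambda^k\mathcal J^{l,l'}.\qquad∎$$

## Appendix B: Proof of Theorem 2(a) and 2(b)

The proof uses only Lemma 2.1 and (S), so it covers both parts. Fix a Pure-Circuit instance with nodes $1,\dots,n$.

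### B.1 Construction

Define constants that depend only on $\phi$:

$$X'=11+\lceil27/\gamma\rceil,\quad\nu=\lceil X'/\gamma\rceil,\quad D=X'+4,\quad H=(2\nu+1)D,\quad D_j=H-jD\ \ (1\le j\le2\nu).$$

Note that $D_j\ge D\ge42$. Let $M=4^m$, with $m$ chosen below. Each site gets a *level* $p$, and $\pi=M^p$. Levels are zero unless specified. They will change by $0$ or $\pm1/m$ along each edge, so the nonzero entries of $A_l$ lie in $\{\frac12,1,2\}$.

**Windows.** Let $q\le2n$ be the number of nodes plus the number of NOR gates. For $0\le i\le q+2\nu+1$, window $i$ consists of the layers $2Hmi\le l<2Hm(i+1)$. Its center is $t_i=(2i+1)Hm$. The root is at layer $L=2Hm(q+2\nu+2)$. A *tent* of integer height $b$ in window $i$, with $|b|<H$, is the level profile

$$p(l)=\operatorname{sgn}(b)\,\big(|b|-|l-t_i|/m\big)_+.$$

**Wires.** There are $q$ wires, each starting at a leaf of variance zero. Wires $1,\dots,n$ belong to the nodes and have $X_i=27$. The others are auxiliary, one per NOR gate, and have $X_i=X'$. Wire $i$ has a tent of height $X_i$ in window $i$. In the last window the wires merge pairwise into one path leading to the root. A separate *reference path*, with variance zero and level zero, also ends at the root.

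**Valves.** Each wire has at most $2\nu$ valves, and each valve occupies one window. The $j$-th valve of a wire has its own feeder. The feeder starts at a leaf of variance one and level $-D_j$, and climbs to level zero by layer $mD_j$. It merges into the wire at the first layer of the valve's window. There are two kinds of valve.

- A *delayed valve* $(a,\theta)$, where $a$ is a node and $\theta\in\{7,18\}$, occupies window $q+j$. Its feeder has a tent of height $-D_j$ in window $a$. The wire has a tent of height $-(D_j+\theta)$ in window $q+j$.
- A *direct valve* $z$, where $z$ is auxiliary, occupies window $z$ and has $j=1$. The wire has a tent of height $-(D_1-6)$ there.

**Gates.**

- For PURIFY$(a;b,d)$, wire $b$ gets $\nu$ valves $(a,7)$ and wire $d$ gets $\nu$ valves $(a,18)$.
- For NOR$(a,b;d)$, the auxiliary wire $z$ gets $\nu$ valves $(a,7)$ and $\nu$ valves $(b,7)$. Wire $d$ gets the single direct valve $z$.

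Every valve of wire $i$ lies after window $i$.

**Size.** Each layer has at most $\omega=1+q(2\nu+1)$ sites, and $L=O(nm)$. Let $C=\exp(L^{1-\varepsilon})$ and $m=\lceil(c_0n)^{1/\varepsilon}\rceil$. For a large enough constant $c_0$,

$$M\ge\max(C^3\omega,\ \omega^2,\ 4cL). \tag{7}$$

The tree has polynomial size, and the last window is long enough for the merges.

### B.2 Analysis

Fix any $C$-critical scales. Wire $i$ has variance zero throughout window $i$, so $\tau$ has a constant value $\tau_i\le1$ there. Define

$$\xi_i=\log_M\max(1,M^{X_i}\tau_i)\in[0,X_i],$$

and set $\xi_i=0$ for windows outside $1,\dots,q$.

**Step 1: scales.** The reference path gives $g_l\ge1$. In window $i$, only wire $i$ can have positive level. So $g_l\le\omega M^{\xi_i}$ there, and $g_{t_i}\ge M^{\xi_i}$. In particular $1\le g_0\le\omega$. By (3) and (7),

$$M^{-1}\le\beta_l\le M^{\xi_i+1}\ \text{ in window }i,\qquad\beta_{t_i}\ge M^{\xi_i-1}. \tag{8}$$

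**Step 2: a path without merges.** Let $u_1,\dots,u_k$ be consecutive sites with no merge after $u_1$ and with $e_{u_1}>0$. If $u_i$ is in layer $l$, put $\hat K_i=\beta_le_{u_1}/\pi_{u_i}$. This is the variance that $u_i$ would have if the path were linear. Let $P_i=\rho_{u_1}\cdots\rho_{u_i}$ and $P_0=1$, so that $K_{u_i}=\hat K_iP_{i-1}$. Condition (S) gives

$$1/P_i\le1/P_{i-1}+c\hat K_i,\qquad P_i\le\min(P_{i-1},\,c/\hat K_i).$$

Therefore

$$K_{u_i}\le\hat K_i,\qquad\frac1{1+c\sum_i\hat K_i}\le P_k\le\min\Big(1,\frac c{\max_i\hat K_i}\Big),\qquad\prod_i\chi_{u_i}\le P_k^\gamma. \tag{9}$$

**Step 3: feeders.** The $j$-th feeder of a wire starts with energy $M^{-D_j}$. By (8), it has $\hat K\le M$ in window 0, and $\hat K\le M^{X'+1-D}\le1$ wherever its level is zero. For a delayed valve $(a,\theta)$, it has $\hat K\le M^{\xi_a+1}$ in window $a$, and $\hat K\ge M^{\xi_a-1}$ at $t_a$. By (7) and (9), the delivered energy $E_j$ satisfies

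$$M^{-2}\le M^{D_j}E_j\le1\ \ \text{(direct)},\qquad M^{-\xi_a-2}\le M^{D_j}E_j\le\min(1,M^{2-\xi_a})\ \ \text{(delayed)}. \tag{10}$$

Earlier feeders of the same wire deliver at most $M^{-D_j-D}$ each, while $E_j\ge M^{-D_j-29}$. Since $\rho\le1$, $D\ge42$ and $2\nu\le M$, (4) shows that the energy at the $j$-th merge lies in $[E_j/4,4E_j]$.

**Step 4: valves.** Define the *load* of a valve as $\sigma=\theta-\xi_a$ if it is delayed, and $\sigma=\xi_z-6$ if it is direct. Apply Step 2 to the wire within the valve's window. For both kinds of valve, (8) and (10) give

$$\hat K\le M^{\sigma+4}\ \text{ throughout},\qquad\hat K\ge M^{\sigma-3}/4\ \text{ at the center}.$$

By (9) and $4c\le M$, the product of $\chi$ over the window is at most $M^{-\gamma(\sigma-4)_+}$. If $\sigma\le-6$, then $K\le M^{-2}$ throughout the window.

Outside its valve windows, a wire and its continuation towards the root have level at least zero. By (4), their energy is at most $\omega^2M^{-D}\le M^{1-D}$. So $K\le M^{X'+2-D}=M^{-2}$ there. We conclude:

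- **(Open)** If every valve of wire $i$ has load at most $-6$, then $\tau_i\ge1-cLM^{-2}\ge1/M$. Hence $\xi_i\ge X_i-1$.
- **(Closed)** If the valves of wire $i$ satisfy $\sum(\sigma-4)_+\ge X_i/\gamma$, then $\xi_i=0$. In particular, $\nu$ valves of load at least 5 suffice.

**Step 5: decoding.** Give node $a$ the value 0 if $\beta_{t_a}\ge M^{25}$, the value 1 if $\beta_{t_a}\le M$, and $\bot$ otherwise. This takes polynomial time. By (8),

$$\xi_a\ge26\Rightarrow a=0\Rightarrow\xi_a\ge24,\qquad\xi_a=0\Rightarrow a=1\Rightarrow\xi_a\le2.$$

Consider PURIFY$(a;b,d)$. Wire $b$ is open if $\xi_a\ge13$ and closed if $\xi_a\le2$. Wire $d$ is open if $\xi_a\ge24$ and closed if $\xi_a\le13$. An open node wire decodes to 0 and a closed one to 1. So at least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

Consider NOR$(a,b;d)$, with auxiliary wire $z$. If $a=b=0$, then $z$ is open. The valve of $d$ then has $\sigma-4\ge X'-11\ge27/\gamma$, so $d$ is closed and decodes to 1. If $a=1$ or $b=1$, then $z$ is closed. The valve of $d$ then has load $-6$, so $d$ is open and decodes to 0.

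All gates are satisfied, so any $C$-critical scales yield a solution of Pure-Circuit. ∎

## Appendix C: Proof of Theorem 2(c)

### C.1 Construction

Each gate gives two *literals*, each of the form (input, threshold, sign, output).

- PURIFY$(a;b,d)$ gives $(a,6,+,b)$ and $(a,12,+,d)$.
- NOR$(a,b;d)$ gives $(a,6,-,d)$ and $(b,6,-,d)$.

**Layers.** Let $M=4^m$. After layer 0 come, in order:

1. a *slot* of $16m$ layers for each node;
2. an *amplifier* of $T$ layers;
3. a *block* of $36m$ layers for each literal, $L'$ layers in total;
4. the root, at layer $L$.

Take $T=\lceil\log_2(M^8c^{L'})\rceil$, so that $L=O(nm)$. Let $C=\exp(L^{1-\varepsilon})$. As before, a polynomially large $m$ gives $M\ge\max(8C^3,4cL)$.

**Wires.** There is a reference wire, a plain wire, and one wire for each literal $\lambda$. Each runs from a leaf of variance zero to the root. A *valve* is now a single site at which a feeder merges into a wire.

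- The plain wire has no valves.
- The reference wire has a valve at every layer of every block belonging to a negative literal.
- Wire $\lambda$ has the same valves as the reference wire outside block $\lambda$. Inside block $\lambda$, it has a valve at every layer if $\lambda$ is positive, and none if $\lambda$ is negative.

**Weights.** Let $\omega$ be the number of leaves, and let $\Omega$ be the least power of 4 with $\Omega\ge\omega c^LM^{19}$. A valve at layer $t$, in the block of a literal with input $a$ and threshold $\theta$, has its own feeder with initial energy $E_t=\Omega^{-5(L-t)}$. Assign $\pi$ to the sites other than the root as follows.

| Sites | $\pi$ |
|---|---|
| that feeder, in slot $a$ | $E_tM^\theta$ |
| that feeder in the amplifier, and its valve | $E_tM^4$ |
| reference wire, at layer 0 and in the amplifier | $1$ |
| wire $\lambda$, in the slot of its output | $\pi_\lambda=1$ if $\lambda$ is positive, $\pi_\lambda=M^{18}$ if negative |
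| plain wire, in the blocks | $1$ |
| all other sites, called *idle* | $1/\Omega$ |

The matrix $K^{\rm in}$ is diagonal, with entry $\Omega E_t$ at a feeder's leaf. All nonzero entries of $A_l$ and $K^{\rm in}$ are powers of two with polynomially many bits.

### C.2 Analysis

Fix any $C$-critical scales.

**Step 1: crude bounds.** Call a site other than the root *dominant* if $\pi\ge1$. Every layer $l<L$ has a dominant site, and its other sites have $\pi\le1/\Omega$. Since $1\le\tau\le c^L$, the sum $g_l$ lies between its dominant part and twice that part. By (3), $\beta_l\le\Omega$.

By (4) and $\rho\le c$, every energy is at most $\omega^2c^L\max_tE_t\le\Omega^{-3}$. So idle sites have $K\le1/\Omega$. Dominant sites have $K=0$.

The feeder of a valve at layer $t$ delivers $P_tE_t$, where $P_t\ge1$ is the product of $\rho$ along it. The number $P_t$ is the same for all wires with a valve at $t$, since their feeders are identical paths. The wire itself delivers at most $\Omega^2E_{t-1}=\Omega^{-3}E_t$ to that valve. By (4), the valve has variance

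$$K=\beta_tP_tM^{-4}(1+\delta)^2,\qquad|\delta|\le1/\Omega. \tag{11}$$

**Step 2: scales.** Let $\tau_\lambda$ and $\tau_{\rm ref}$ be the products of $\chi$ along wire $\lambda$ and the reference wire. Only the blocks contribute to them. Exactly one of these two wires has valves in block $\lambda$. Let $\Gamma_\lambda$ be the product of $\chi$ over those valves.

By (G) and (11), two valves in the same layer have values of $\log\chi$ within $5c/\Omega$ of each other. Idle sites have $0\le\log\chi\le c/\Omega$. Hence $\tau_\lambda/\tau_{\rm ref}$ is within a factor 2 of $\Gamma_\lambda^{\pm1}$, where the sign is that of $\lambda$. For each node $d$, define

$$M^{\xi_d}=\sum_{\lambda\text{ with output }d}\pi_\lambda\Gamma_\lambda^{\pm1}.$$

We have $\tau_{\rm ref}\le g_0\le2\tau_{\rm ref}$ and $1\le\tau_{\rm ref}\le c^{L'}$. So (3) gives

$$\beta_l\in\begin{cases}[M^{\xi_d-1},\,M^{\xi_d+1}]&\text{in slot }d,\\ [M^{-1},\,M]&\text{in the amplifier},\\ [M^{-1}c^{-L'},\,M]&\text{in the blocks}.\end{cases} \tag{12}$$

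**Step 3: literals.** Let $\lambda$ have input $a$ and threshold $\theta$. Follow a feeder for block $\lambda$, and let $P$ be the running product of $\rho$ along it. Its variance is $\beta_lPM^{-\theta}$ in slot $a$ and $\beta_lPM^{-4}$ in the amplifier.

Suppose $\xi_a\le\theta-3$. While $P\le2$, (12) gives $K\le2M^{-2}$ at every site of the feeder. By (G), $\log P\le2cLM^{-2}<\log2$, so $P\le2$ holds throughout by induction. By (11), each valve has $K\le M^{-2}$. Therefore

$$1\le\Gamma_\lambda\le2,$$

and we say that $\lambda$ is *off*.

Suppose $\xi_a\ge\theta+3$. In slot $a$ we have $K\ge M^2$, so $\rho\ge2e^{-c/M}$. Since $e^{-cL/M}\ge1/2$, the feeder leaves the slot with $P\ge M^8/2$. The product $P$ never decreases, so $K\ge M^2$ throughout the amplifier as well. Hence $P_t\ge2^T\ge M^8c^{L'}$. By (11) and (12), each valve has $K\ge M^2$. There are $36m$ valves, so (G) gives

$$M^{18}/2\le\Gamma_\lambda\le2M^{18},$$

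and we say that $\lambda$ is *on*.

**Step 4: decoding.** Read $\beta$ at the first layer of slot $a$. Give node $a$ the value 0 if $\beta\ge M^{16}$, the value 1 if $\beta\le M^2$, and $\bot$ otherwise. By (12),

$$\xi_a\ge17\Rightarrow a=0\Rightarrow\xi_a\ge15,\qquad\xi_a\le1\Rightarrow a=1\Rightarrow\xi_a\le3.$$

So an input of value 0 turns its literals on, and an input of value 1 turns them off.

For PURIFY$(a;b,d)$, a literal that is on gives its output the value 0, and one that is off gives the value 1. An input in $\{0,1\}$ is thus copied to both outputs. For any input, either $\xi_a\ge9$ and the first literal is on, or $\xi_a<9$ and the second is off. So at least one output is in $\{0,1\}$.

For NOR$(a,b;d)$, if $a=b=0$ then both literals are on, so $M^{\xi_d}\le4$ and $d=1$. If either input is 1, its literal is off, so $M^{\xi_d}\ge M^{18}/2$ and $d=0$.

All gates are satisfied. Together with Appendices A.2 and B, this proves Theorem 2. ∎
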